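\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\def\R{\mathbb{R}}
\def\xa{\mathbf{x}}
\def\Aa{\mathbf{A}}
\def\Pa{\mathbf{P}}
\def\Qa{\mathbf{Q}}
\def\J{\mathcal{J}}
\def\Sq{\mathcal{S}_q}

\title{A Threshold Proof of Stability for Priority Scheduling\\
in Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
When $N$ control loops share a link that carries only $q<N$ packets per
period, the link can decide what to forward from priorities computed by the
senders. For noise-free linear loops with nonnegative quadratic cost,
Carabelli, Blind, D\"urr and Rothermel proved that quadratic priorities give
asymptotic stability and a cost bound, provided that they satisfy certain
linear matrix inequalities with weights taken from a stochastic matrix. Their
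proof applies the Lyapunov--Metzler theorem to a switched system with
$\binom{N}{q}$ modes. In this paper, we give a short proof that needs neither
this system nor this theorem. Each loop compares its priority with the cut-off
value of the queue. The comparison adds one term to the Lyapunov inequality of
that loop, and these terms sum to zero. The argument covers every $0<q<N$ and
every way of breaking ties. It also shows that the linear program in
$\binom{N}{q}^2+N$ variables used to complete the weights can be replaced by
an explicit formula and a range check.
\end{abstract}

\noindent\textbf{\textit{Index terms}}\,---\,networked control systems;
priority scheduling; Lyapunov methods; linear matrix inequalities

\section{Introduction}\label{sec:intro}

A network that serves many feedback loops often cannot carry a measurement
from each of them in every sampling period. Some packets must then be dropped,
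and the rule that selects them affects the stability of all loops. Priority
queuing is an attractive rule, because the network only has to compare numbers
supplied by the sensors.

Stability under limited access has been established for several kinds of
scheduler. In \cite{Walsh2002}, the channel goes to the node with the largest
error. In \cite{Kundu2020}, stabilizing schedules are computed offline from
Lyapunov-like functions of the individual plants. In \cite{Singh2022}, the
plants are split into groups of equal size which are served at random, and
stochastic stability is characterized by two matrix inequalities per plant. In
\cite{Mager2021}, priorities based on estimation errors are analyzed for agents
with stochastic dynamics on a wireless network.

Our subject is the deterministic guarantee of Carabelli et al.\
\cite[Thm.~3]{Carabelli2017}. There, a link forwards $q$ out of $N$ packets
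according to quadratic priorities. If the priority matrices satisfy a set of
linear matrix inequalities (LMIs) with suitable weights, the noise-free loops
are asymptotically stable and their joint cost is bounded. The proof in
\cite{Carabelli2017}, which is the only one we know of, first merges the loops
into a switched system with $\binom{N}{q}$ modes and assigns a block diagonal
Lyapunov matrix to each mode. It then identifies priority queuing with a
min-switching law and splits the Lyapunov--Metzler inequalities into blocks.
The decrease of the Lyapunov function is finally supplied by a theorem of
Geromel, Colaneri and Bolzern \cite{Geromel2008}; see also \cite{Geromel2006}.

By contrast, we argue one loop at a time. A priority queue has a cut-off value
which separates the forwarded packets from the dropped ones. Comparing a single
priority with this value gives a scalar inequality, and this inequality takes
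the place of all the steps just listed. No result on switched systems is used,
and no quadratic form other than those of the individual loops is needed.

The ingredients have earlier sources. Our Lyapunov function has the same value
as the minimum of quadratic forms in
\cite{Geromel2006,Geromel2008,Carabelli2017}; what changes is the proof that it
decreases. The scalar inequality is the classical one behind the
Neyman--Pearson lemma and the bathtub principle \cite[Thm.~1.14]{Lieb2001}, and
it underlies the threshold formula for the sum of the largest entries of a
vector \cite{Ogryczak2003}. Decoupling competing processes through a common
price for service is the idea of Whittle's relaxation \cite{Whittle1988}. Our
contribution is to apply these ideas along a trajectory, with the cut-off of
the queue as the price.

The remaining sections proceed as follows. Sec.~\ref{sec:model} fixes the model
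and Sec.~\ref{sec:problem} the design conditions. Sec.~\ref{sec:scheduler}
contains the theorem and its complete proof. Sec.~\ref{sec:weights} derives the
formula for the weights and discusses the case $q=1$, and
Sec.~\ref{sec:discussion} closes with some remarks.

\section{System Model}\label{sec:model}

We work in the setting of \cite{Carabelli2017}, in which $N$ synchronously
sampled networked control systems (NCS) share one link.

\subsection{Control System Model}

NCS $i\in\{1,\dotsc,N\}$ consists of a linear plant and a predictive
controller,
\begin{align*}
  x^i_{k+1} &= A^i x^i_k + B^i u^i_k, \qquad u^i_k = -K^i \hat x^i_k,\\
  \hat x^i_{k+1} &= \theta^i_k A^i x^i_k + (1-\theta^i_k)A^i\hat x^i_k
                    + B^i u^i_k .
\end{align*}
The indicator $\theta^i_k$ equals $1$ if the measurement $x^i_k$ is forwarded
and $0$ if it is dropped. Its cost is
\[
  J^i=\sum_{k=1}^\infty \bigl( x_k^{i\top}Q^i x^i_k
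      +2x_k^{i\top}H^i u^i_k+u_k^{i\top}R^i u^i_k\bigr).
\]
As usual for an LQR cost, the summand is a positive semidefinite form in
$(x^i_k,u^i_k)$.

\subsection{Link and Priority Scheduler Model}

In each period the link delivers exactly $q$ packets, where $0<q<N$. Let $\Sq$
denote the family of $q$-element subsets of $\{1,\dotsc,N\}$. Every packet
carries a priority value $v^i_k\in\R$, and the forwarded set
$S_k=\{i \mid \theta^i_k=1\}$ satisfies
\begin{equation}\label{eq:scheduler}
  S_k\in\arg\min_{S\in\Sq}\sum_{i\in S}v^i_k .
\end{equation}
Ties may be broken in any way. No forwarded packet has a larger value than a
dropped one, since exchanging the two would lower the sum.

\section{Problem Statement}\label{sec:problem}

In terms of $\xa^i_k=[x_k^{i\top}\;\hat x_k^{i\top}]^\top$, NCS $i$ obeys
\begin{equation}\label{eq:dynamics}
  \xa^i_{k+1}=\Aa^i_{\theta^i_k}\xa^i_k,\qquad
  J^i=\sum_{k=1}^\infty \ell^i_k,\qquad
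  \ell^i_k=\xa_k^{i\top}\Qa^i\xa^i_k,
\end{equation}
where
\begin{align*}
  \Aa^i_\theta&=\begin{bmatrix}A^i&-B^iK^i\\
     \theta A^i&(1-\theta)A^i-B^iK^i\end{bmatrix},\\
  \Qa^i&=\begin{bmatrix}Q^i&-H^iK^i\\
     -K^{i\top}H^{i\top}&K^{i\top}R^iK^i\end{bmatrix}\succeq0 .
\end{align*}
We write $\J=\sum_i J^i$ for the joint cost and $\eta_k$ for the vector of all
states, so that $\|\eta_k\|^2=\sum_i\|\xa^i_k\|^2$.

The design in \cite{Carabelli2017} gives each NCS two symmetric matrices
$\Pa^i_0,\Pa^i_1$ and the priority
\begin{equation}\label{eq:priority}
  v^i_k=\xa_k^{i\top}\bigl(\Pa^i_1-\Pa^i_0\bigr)\xa^i_k .
\end{equation}
With the abbreviation $\Pa^i(w)=w\Pa^i_1+(1-w)\Pa^i_0$, these matrices and a
scalar $\rho$ are required to satisfy, for all $i$,
\begin{gather}
  0\prec\Pa^i_0\prec\rho I,\qquad 0\prec\Pa^i_1\prec\rho I,\label{eq:lmi-rho}\\
  \Aa_1^{i\top}\Pa^i(m_i)\Aa^i_1-\Pa^i_1+\Qa^i\prec0,\label{eq:lmi-1}\\
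  \Aa_0^{i\top}\Pa^i(p_i)\Aa^i_0-\Pa^i_0+\Qa^i\prec0.\label{eq:lmi-0}
\end{gather}
The weights $m,p\in\R^N$ come from a matrix $\Pi=(\pi_{TS})_{T,S\in\Sq}$ such
that, for all $T$, $S$ and $i$,
\begin{equation}\label{eq:Pi}
  \pi_{TS}\ge0,\quad \sum_{T}\pi_{TS}=1,\quad
  \sum_{T\ni i}\pi_{TS}=
  \begin{cases}m_i,& i\in S,\\ p_i,& i\notin S.\end{cases}
\end{equation}
In \cite{Carabelli2017}, $m$ is computed from spectral radii and a parameter
$\alpha$, the pair $(\Pi,p)$ is found by a linear program whose constraints
include \eqref{eq:Pi}, and $\rho$ is minimized. Our task is to prove stability
and the cost bound from \eqref{eq:lmi-rho}--\eqref{eq:Pi} alone, which covers
these choices in particular.

\section{State-dependent Scheduler for $0<q<N$}\label{sec:scheduler}

The following statement contains Theorem~3 of \cite{Carabelli2017}. We make
explicit that convergence is exponential, and that the strict cost bound
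excludes $\eta_0=0$, where both of its sides vanish.

\begin{thm}\label{thm:main}
Let $0<q<N$, and consider $N$ systems \eqref{eq:dynamics} with $\Qa^i\succeq0$.
Suppose that $m,p$ satisfy \eqref{eq:Pi} for some $\Pi$, and that
\eqref{eq:lmi-rho}--\eqref{eq:lmi-0} hold. Then, under the scheduler
\eqref{eq:scheduler} with the priorities \eqref{eq:priority}, the origin
$\eta=0$ is globally exponentially stable, and
\[
  \J<\rho\sum_{i=1}^N\|\xa^i_0\|^2\qquad\text{for all }\eta_0\ne0 .
\]
\end{thm}

\medskip\noindent\textit{Proof.}
Set $V^i_k=\xa_k^{i\top}\Pa^i_{\theta^i_k}\xa^i_k$, and let $w^i_k=m_i$ if
$\theta^i_k=1$ and $w^i_k=p_i$ otherwise. Adding the last equation of
\eqref{eq:Pi} over $i$, with $S=S_k$, counts each $T$ exactly $q$ times. Hence
\begin{equation}\label{eq:budget}
  0\le w^i_k\le1,\qquad \sum_{i=1}^N w^i_k=q .
\end{equation}

The finitely many inequalities \eqref{eq:lmi-1}--\eqref{eq:lmi-0} are strict.
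They therefore remain true when the terms $-\Pa^i_1$ and $-\Pa^i_0$ are
multiplied by some common $\gamma\in(0,1)$. Evaluating the one for mode
$\theta^i_k$ at $\xa^i_k$ gives
\begin{equation}\label{eq:step}
  \xa_{k+1}^{i\top}\Pa^i(w^i_k)\,\xa^i_{k+1}+\ell^i_k\le\gamma V^i_k .
\end{equation}
By \eqref{eq:priority}, the quadratic form on the left equals
$V^i_{k+1}-(\theta^i_{k+1}-w^i_k)\,v^i_{k+1}$.

Now let the cut-off $\lambda_{k+1}$ be the largest priority value forwarded in
period $k+1$. Then
\begin{equation}\label{eq:sign}
  \bigl(\theta^i_{k+1}-w^i_k\bigr)\bigl(v^i_{k+1}-\lambda_{k+1}\bigr)\le0 .
\end{equation}
Indeed, for a forwarded packet the first factor is nonnegative and the second
nonpositive, and for a dropped packet the signs are reversed. Combining
\eqref{eq:step} and \eqref{eq:sign}, we obtain for each NCS
\begin{equation}\label{eq:local}
  V^i_{k+1}+\ell^i_k\le\gamma V^i_k
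     +\lambda_{k+1}\bigl(\theta^i_{k+1}-w^i_k\bigr).
\end{equation}
Summed over $i$, the last term becomes $\lambda_{k+1}(q-q)=0$. Thus
$V_k=\sum_iV^i_k$ satisfies
\begin{equation}\label{eq:global}
  V_{k+1}+\sum_{i=1}^N\ell^i_k\le\gamma V_k .
\end{equation}

Let $\mu>0$ be the smallest eigenvalue among the $\Pa^i_\theta$. As
$\ell^i_k\ge0$, it follows from \eqref{eq:global} and \eqref{eq:lmi-rho} that
\[
  \mu\|\eta_k\|^2\le V_k\le\gamma^kV_0\le\rho\gamma^k\|\eta_0\|^2 ,
\]
which is global exponential stability. Finally, \eqref{eq:global} gives
$\sum_i\ell^i_k\le V_k-V_{k+1}$. Telescoping yields
$\J\le V_0<\rho\|\eta_0\|^2$ for $\eta_0\neq0$.\hfill$\square$
\medskip

One may read \eqref{eq:local} as an account. Each NCS is allotted the share
$w^i_k$ of a transmission in the next period, and the difference between its
actual use and this share is settled at the common price $\lambda_{k+1}$. The
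shares add up to the capacity of the link, so the settlements cancel, whatever
the size or sign of the price.

\section{Choice of the Weights}\label{sec:weights}

\subsection{An Explicit Formula}

The proof used $\Pi$ only to obtain \eqref{eq:budget}. This condition holds for
every possible forwarded set precisely when $m,p\in[0,1]^N$ and
\begin{equation}\label{eq:budget-S}
  \sum_{i\in S}m_i+\sum_{i\notin S}p_i=q\qquad\text{for all }S\in\Sq .
\end{equation}
These equations can be solved by hand. They say that
$\sum_{i\notin S}(m_i-p_i)=\sum_jm_j-q$ for every $S$. Given $i\ne j$, the
assumption $0<q<N$ lets us choose an $S$ that contains $i$ but not $j$.
Replacing $i$ by $j$ in $S$ shows that $m_i-p_i=m_j-p_j$. All $N-q$ terms of
the sum are therefore equal, and
\begin{equation}\label{eq:p}
  p_i=m_i-\frac{\sum_{j=1}^N m_j-q}{N-q},\qquad i=1,\dotsc,N .
\end{equation}
Conversely, substituting \eqref{eq:p} verifies \eqref{eq:budget-S}. We have
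proved the following version of the result, in which $\Pi$ does not appear.

\begin{thm}\label{thm:explicit}
Let $0<q<N$, and consider $N$ systems \eqref{eq:dynamics} with $\Qa^i\succeq0$.
Let $m\in[0,1]^N$, define $p$ by \eqref{eq:p}, and suppose that $p\in[0,1]^N$
and that \eqref{eq:lmi-rho}--\eqref{eq:lmi-0} hold. Then the conclusions of
Thm.~\ref{thm:main} hold. Moreover, every pair $m,p$ satisfying \eqref{eq:Pi}
lies in $[0,1]^N\times[0,1]^N$ and satisfies \eqref{eq:p}.\hfill$\square$
\end{thm}

In particular, the linear program of \cite{Carabelli2017} can only return the
vector \eqref{eq:p}. That program has $\binom{N}{q}^2+N$ variables, more than
$3\cdot10^{10}$ for $N=20$ and $q=10$, whereas \eqref{eq:p} and the range check
take $O(N)$ operations.

\subsection{The Case $q=1$}

For a single transmission per period, \cite[Thm.~2]{Carabelli2017} uses
$p=(\mathbf{1}\mathbf{1}^\top-I)^{-1}(\mathbf1-m)$. Written out, this is
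$m_i+\sum_{j\ne i}p_j=1$ for all $i$, which is \eqref{eq:budget-S}. The
derivation there also requires $m$ and $p$ to be nonnegative, as entries of a
stochastic matrix. They then lie in $[0,1]^N$, so that result is a special case
of Thm.~\ref{thm:explicit}.

Nonnegativity is not repeated in the statement of \cite[Thm.~2]{Carabelli2017},
and the following example shows that it has to be kept. Take two scalar plants
with $A^1=2$, $A^2=\frac18$, $B^i=1$, $K^i=A^i$, $Q^i=1$, $H^i=0$ and
$R^i=(A^i)^{-2}$. With $d=[1\;\;{-1}]^\top$, we have $\Qa^i=I$ and
$\Aa^i_\theta=A^i[1\;\;\theta]^\top d^\top$. The rule in \cite{Carabelli2017}
is $m_i=\alpha r_i^{-2}$, where $r_i$ is the spectral radius of the joint
dynamics when NCS $i$ is served. Here $r_1=\frac18$ and $r_2=2$, so
$\alpha=\frac18$ gives $m=(8,\frac1{32})$ and $p=(\frac{31}{32},-7)$.

Choose $\Pa^1_1=\operatorname{diag}(\frac18,4)$,
$\Pa^1_0=\Pa^2_0=\Pa^2_1=4I$ and $\rho=5$. The left-hand sides of
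\eqref{eq:lmi-1} and \eqref{eq:lmi-0} are
\begin{align*}
  i=1:&\quad -92\,dd^\top+\operatorname{diag}(\tfrac78,-3),
      &&\tfrac{63}{64}dd^\top-3I,\\
  i=2:&\quad \tfrac18dd^\top-3I, &&\tfrac1{16}dd^\top-3I,
\end{align*}
all of which are negative definite. However, $\xa^1_0=d$ and $\xa^2_0=0$ lead
to $x^1_1=4$ under any schedule, so $\J\ge16>10=\rho\|\eta_0\|^2$. This does
not affect \cite[Thm.~3]{Carabelli2017}, whose hypotheses include
\eqref{eq:Pi}.

\section{Summary and Discussion}\label{sec:discussion}

We proved the stability and cost guarantee of \cite{Carabelli2017} for all
$0<q<N$ by adding up one scalar inequality per loop. The proof uses only two
facts about the scheduler: it forwards $q$ packets, and a common cut-off
separates them from the others. About the weights, it uses only that they lie
in $[0,1]$ and add up to $q$, which leads to the formula \eqref{eq:p}.

The LMIs are unchanged, so we do not claim that they are less conservative.
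Since Thm.~\ref{thm:main} applies to every feasible solution, it also covers
solutions with additional structure, such as those used in \cite{Carabelli2017}
to make the priorities independent of $\hat x^i_k$. Our analysis retains the
assumptions of synchronous sampling, noise-free dynamics and a single link. For
several links, one could try to assign a separate cut-off to each of them; we
have not investigated whether the resulting terms can still be made to cancel.

\end{document}
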